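# Dimension-free stability of linear factorizations into independent subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition of a random vector into independent irreducible components is essentially unique, but independence never holds exactly in data. We prove that uniqueness is stable, with absolute constants. Suppose that two linear decompositions are independent up to Hellinger distance $\varepsilon$, and that their non-Gaussian components have distance at least $\gamma$ from all reducible and all Gaussian laws. If $\varepsilon\le c\gamma$, the components agree in number and dimensions, and the corresponding subspaces agree up to $C\varepsilon/\gamma$. This order is optimal. The constants depend neither on the law nor on the number or sizes of the subspaces. No moments or densities are required, and the mixing may be any invertible matrix. As a consequence, the mutual information contrast grows at least quadratically away from the separating matrices, on the whole orthogonal group.

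*Keywords:* statistical independence, independent subspace analysis, identifiability, stability of characterizations, Hellinger distance

*MSC:* 62E10, 62H25

## 1. Introduction

Independent Component Analysis (ICA) rests on a consequence of the Darmois–Skitovich theorem: independent non-Gaussian scalar sources are determined by any invertible linear mixture of them [4, 15]. Most random vectors are not such mixtures. Independent Subspace Analysis (ISA) therefore admits sources of arbitrary dimension [3]. Gutch and Theis [12] proved that a random vector with finite covariance has only one decomposition into a Gaussian part and independent irreducible components. In particular, its law determines how many components there are and how large they are.

They also pointed out that full independence of subspaces cannot be expected in practice. This matters more for ISA than for ICA, because the number and the sizes of the components are part of the answer, and arbitrarily small perturbations change the exact answer. Two analysts may each find a decomposition that is almost independent and far from decomposable any further. Must they have found the same structure? The exact theorem gives no tolerance, and a tolerance that shrinks with the dimension would be of little use for imaging data.

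We measure both properties in Hellinger distance. A decomposition is *$\varepsilon$-independent* if the joint law of its components is within $\varepsilon$ of a product law. Mutual information at most $\varepsilon^2$ is sufficient for this. A component is *$\gamma$-irreducible* if it has distance at least $\gamma$ from every reducible law and every Gaussian law. The main result is as follows.

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. Let $X$ be any random vector in $\mathbb R^n$. Let $(P_0,\dots,P_M)$ and $(Q_0,\dots,Q_L)$ be the projections of two direct sum decompositions of $\mathbb R^n$, both $\varepsilon$-independent. Assume that $P_0X$ and $Q_0X$, which may be trivial, are within $\varepsilon$ of Gaussian laws, and that all other components are $\gamma$-irreducible. If $\varepsilon\le c\gamma$, then $L=M$, and after renumbering:*

*(i) $\operatorname{rank}P_k=\operatorname{rank}Q_k$ for $0\le k\le M$.*

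*(ii) For $k\ge1$, the spectral radius of $P_k-Q_k$ is at most $C\varepsilon/\gamma$. Moreover,*
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le C\varepsilon/\gamma\qquad\text{for all }A\in\sigma(P_kX),\ B\in\sigma(X-Q_kX),$$
*and likewise with $P_k$ and $Q_k$ exchanged.*

*(iii) If both decompositions are orthogonal, there is an orthogonal matrix $U$ with $Q_k=UP_kU^\top$ for all $k\ge0$ and $\|U-I\|_{\rm op}\le C\varepsilon/\gamma$.*

Part (iii) covers unmixing by rotation after whitening. It is the analogue for ISA of the Davis–Kahan theorem [6] for principal subspaces, with $\gamma$ in the role of the spectral gap.

Section 2 fixes the definitions and collects elementary facts. Section 3 reduces Theorem 1.1 to a statement about two projections and then proves that statement. Section 4 discusses consequences, earlier work and open questions. One technical lemma is proved in the appendix.

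## 2. Definition of approximate Independent Subspace Analysis

### 2.1. Notation

Throughout, $V$ is a finite-dimensional real vector space. A *projection* is any idempotent linear map $P$, and $P'=I-P$. Spectral subspaces are the real sums of generalized eigenspaces. We write $a\lesssim b$ or $a=O(b)$ for bounds with an absolute constant, and indicate any dependence by a subscript. Gaussian laws may be degenerate, and point masses count as Gaussian. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. In distances we do not distinguish a random vector from its law.

### 2.2. The Hellinger distance and its properties

Let $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|\le\sqrt2$, where $\sqrt\mu$ is the square root of the density with respect to any dominating measure. The metric $H$ is weakly lower semicontinuous and does not increase under Markov kernels. Its square is jointly convex and subadditive on products. It is bounded by the relative entropy, and by $2\mathbb P(X\ne Y)$ for any coupling. For $|f|\le1$,
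$$\big|\|f\|_\mu-\|f\|_\nu\big|\le H(\mu,\nu),\qquad \Big|\int f\,d(\mu-\nu)\Big|\le H(\mu,\nu)\,(\|f\|_\mu+\|f\|_\nu).\tag{1}$$
If $\mu_z,\nu_z$ are the conditional laws given a statistic $Z=z$, the triangle inequality gives
$$E_\mu H^2(\mu_Z,\nu_Z)\le4H^2(\mu,\nu).\tag{2}$$

Diagonalizing the covariance gives
$$H\big(N(m,\Sigma),N(0,I)\big)\asymp\min\{1,\ |m|+\|\Sigma-I\|_{\rm HS}\}.\tag{3}$$
When this is small, the log-likelihood ratio is a polynomial of degree at most two whose $L^2$ norm has the same order.

We use two forms of Nelson's hypercontractivity theorem [14, Ch. 5]. First, a polynomial $q$ of degree at most two in Gaussian variables satisfies $\|q\|_r\le r\|q\|_2$. Hence, if $\|q\|_2$ is small in terms of $r$,
$$\|e^q-1-q\|_r\lesssim_r\|q\|_2^2.\tag{4}$$
Second, if $Y,Z$ are jointly Gaussian with canonical correlations at most $\rho$, then
$$\|f(Y)h(Z)\|_{2/(1+\rho)}\le\|f(Y)\|_2\|h(Z)\|_2.\tag{5}$$

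### 2.3. Irreducibility

A projection $P$ *splits* $X$ if $PX$ and $P'X$ are independent. With an independent copy $\tilde X$, put
$$D(X;P)=H(X,\ PX+P'\tilde X).$$
This quantity is $3$-Lipschitz in the law of $X$ and weakly lower semicontinuous.

**Definition 2.1.** A law is *reducible* if it is split by a projection other than $0$ and $I$. A law on a nonzero space is *$\gamma$-irreducible* if it has distance at least $\gamma$ from all reducible and all Gaussian laws. We say that $X$ has an *independent Gaussian component along $q$* if $q$ is a rank-one projection that splits $X$ and $qX$ is Gaussian. The distance from $X$ to the laws having such a component is denoted by $G(X)$.

Clearly $G(X)\ge\gamma$ if $X$ is $\gamma$-irreducible.

**Remark 2.1.** Every irreducible non-Gaussian law $\mu$ is $\gamma$-irreducible for some $\gamma>0$. Indeed, the Gaussian laws form a closed set. Suppose $\mu_j\to\mu$, where $\mu_j$ is split by $P_j\ne0,I$. The characteristic functions satisfy $|\hat\mu_j(P_j^\top\xi)|\ge|\hat\mu_j(\xi)|$. If the $P_j$ are unbounded, it follows that $|\hat\mu|=1$ on a line, so $\mu$ lives on a hyperplane and is reducible. Otherwise a limit point of the $P_j$ splits $\mu$.

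### 2.4. Pairs of projections

A *configuration* consists of a random vector $X$ in $V$ and two projections $P,Q$. Its *defect* is $\max\{D(X;P),D(X;Q)\}$. In statements about configurations, $\varepsilon>0$ is an upper bound for the defect.

We write $x_1=Px$, $x_2=P'x$, $x_3=Qx$, $x_4=Q'x$, and denote by $\mu_i$ the corresponding marginals of a law $\mu$. Products such as $\mu_1\otimes\mu_2$ are regarded as measures on $V$. Put
$$T=(P-Q)^2,\qquad R=(2P-I)(2Q-I),\qquad K=I-2T=\tfrac12(R+R^{-1}).$$
For orthogonal projections, the eigenvalues of $T$ are the squared sines of the principal angles. In general, $T$ commutes with $P$ and $Q$, and
$$PQP=P(I-T),\quad QPQ=Q(I-T),\quad (P-Q')^2=I-T,\quad (PQ-QP)^2=T^2-T.\tag{6}$$

A subspace is *invariant* if both $P$ and $Q$ preserve it. Spectral subspaces of $T$ are invariant. Every eigenvalue $\lambda\notin\{0,1\}$ of $T$ also occurs on $\operatorname{ran}P$, because $T=Q$ on an invariant subspace on which $P$ vanishes. If neither $0$ nor $1$ is an eigenvalue of $T$, then (6) shows that for every invariant $W$,
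$$Q:PW\to QW\ \text{ is bijective},\tag{7}$$
and the same holds after replacing $P$ by $P'$, replacing $Q$ by $Q'$, or exchanging $P$ and $Q$.

**Lemma 2.1.** *(i) Passing to the quotient by an invariant subspace does not increase the defect.*

*(ii) The defect of a sum of independent vectors is at most the sum of their defects.*

*(iii) Let $Y,Z$ be the components of $X$ in two complementary invariant subspaces. The defect $\varepsilon_z$ of the law of $Y$ given $Z=z$ satisfies $E\varepsilon_Z^2\lesssim\varepsilon^2$.*

*Proof.* Parts (i) and (ii) follow from the monotonicity and subadditivity of $H$. If $P$ splits a law, it splits its conditional laws given $Z$, so (2) gives (iii). □

For invertible $A$, let $\hat A$ be the linear map of $V^2$ that fixes $x+\tilde x$ and applies $A$ to $x-\tilde x$.

**Lemma 2.2.** *If $A$ is a product of $m$ factors $2P-I$ or $2Q-I$, then $H(\hat A(X,\tilde X),(X,\tilde X))\le3m\varepsilon$. In particular, for every $m\ge1$ there is a projection $Q^{(m)}$ such that $(X,P,Q^{(m)})$ has defect $O(m\varepsilon)$ and has $R^m$ in place of $R$.*

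*Proof.* For $A=2P-I$, the map $\hat A$ exchanges $P'x$ and $P'\tilde x$. It preserves $(\mu_1\otimes\mu_2)^{\otimes2}$, which is within $\sqrt2\varepsilon$ of the law of $(X,\tilde X)$. The same holds for $Q$, and the errors add under composition. Define $Q^{(m)}$ by the involution $2Q^{(m)}-I=(2P-I)R^m$, and pass to the first marginal. □

## 3. Stability of ISA

Theorem 1.1 is derived from the following result, which holds for every configuration.

**Theorem 3.1.** *There is an absolute constant $\eta>0$ such that:*

*(a) Every complex eigenvalue $\lambda\notin\{0,1\}$ of $T$ satisfies*
$$G(PX)\,\min\{1,|\lambda(1-\lambda)|^{1/2}\}\lesssim\varepsilon.$$

*(b) If all eigenvalues of $T$ lie within $\eta^2$ of $\{0,1\}$, then the spectral projection $\Pi$ for the eigenvalues near $0$ satisfies $D(X;\Pi)\lesssim\varepsilon$.*

Thus two approximate splittings either reveal a Gaussian component or have an approximate common refinement. This is a quantitative form of the alternative in [12, Lemmas 3.3 and 3.4]. We first derive its consequences and prove it afterwards.

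### 3.1. Stability of the decomposition

**Lemma 3.1.** *Let $D(X;P)\le\varepsilon$, and let $X$ be within $\varepsilon$ of a law with an independent Gaussian component along $q$. If $|\operatorname{tr}Pq|\ge\frac12$, then $G(PX)\lesssim\varepsilon$.*

*Proof.* Write $qx=\ell(x)u$. Append to $X$ an independent Gaussian coordinate whose variance equals that of $\ell$ under the approximating law. For $a^2+b^2=1$, the projection $\tilde q(x,z)=(a\ell(x)+bz)(au,b)$ splits the enlarged approximating law. With $\tilde P=P\oplus0$, the nonzero eigenvalue of $\tilde P\tilde q\tilde P$ is $a^2\operatorname{tr}Pq$. Choose $a$ to make it $\pm\frac12$, and apply Theorem 3.1(a). □

The next lemma is proved in the appendix, using Theorem 3.1(a).

**Lemma 3.2.** *If $S_1,\dots,S_M$ are independent, then $G(S_1,\dots,S_M)\gtrsim\min_kG(S_k)$.*

*Proof of Theorem 1.1.* We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows in the limit. Let $\theta$ be a large absolute multiple of $\varepsilon/\gamma$. The choice of $c$ makes $\theta$ as small as needed. For index sets write $P_{\mathcal I}=\sum_{k\in\mathcal I}P_k$ and $Q_{\mathcal J}=\sum_{j\in\mathcal J}Q_j$. Each configuration $(X,P_{\mathcal I},Q_{\mathcal J})$ has defect at most $3\varepsilon$.

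*Step 1: the spectra.* For nonempty $\mathcal I\subset\{1,\dots,M\}$, Lemma 3.2 gives $G(P_{\mathcal I}X)\gtrsim\gamma$. By Theorem 3.1(a), the spectrum of $(P_{\mathcal I}-Q_{\mathcal J})^2$ lies within $\theta^2$ of $\{0,1\}$.

*Step 2: assigning the components.* Fix $k\ge1$ and apply Theorem 3.1(b) to $(P_k,Q_{\mathcal J})$. Then $P_kX$ is within $O(\varepsilon)$ of a law split by $\Pi$. By $\gamma$-irreducibility, $\Pi$ is $0$ or $I$ on $\operatorname{ran}P_k$. So the eigenvalues of $P_kQ_{\mathcal J}P_k$ on $\operatorname{ran}P_k$ are all within $\theta^2$ of a single number $n_k(\mathcal J)\in\{0,1\}$.

This number is the integer nearest to $\operatorname{tr}(P_kQ_{\mathcal J})/\operatorname{rank}P_k$, so it is additive in $\mathcal J$. Hence there is an index $\pi(k)$ such that $n_k(\mathcal J)=1$ exactly when $\pi(k)\in\mathcal J$.

*Step 3: excluding the Gaussian block.* Suppose $\pi(k)=0$, and let $\Pi$ belong to the pair $(P_k,Q_0)$. By (6), $\tilde Q=Q_0\Pi$ has rank $d=\operatorname{rank}P_k$, and $\operatorname{tr}(P_k\tilde Q)\ge d/2$. Since $Q_0$ and $\Pi$ commute and both split $X$ up to $O(\varepsilon)$, we have $D(X;\tilde Q)\lesssim\varepsilon$.

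Moreover, $\tilde QX$ is within $\varepsilon$ of a Gaussian, which is a sum of $d$ independent one-dimensional components. One of the corresponding rank-one projections $q$ has $\operatorname{tr}P_kq\ge\frac12$. Lemma 3.1 gives $\gamma\lesssim\varepsilon$, a contradiction.

*Step 4: matching.* Let $j=\pi(k)\ge1$. The maps $P_kQ_jP_k$ and $Q_jP_kQ_j$ have the same nonzero eigenvalues. By Step 2 with the decompositions exchanged, all eigenvalues of the latter on $\operatorname{ran}Q_j$ are near $1$. Thus the ranks agree, and $\pi$ and its counterpart are mutually inverse. Renumber so that $\pi(k)=k$. This proves (i).

On the spectral subspace of $(P_k-Q_k)^2$ near $1$, both $P_k$ and $Q_k$ vanish by (6). That subspace is therefore zero, and $P_k-Q_k$ has spectral radius at most $\theta$. The rest of (ii) is Lemma 3.7 below, applied to indicator functions.

*Step 5: the orthogonal case.* By Step 1 and (6), $\|P_{\mathcal I}Q_{\mathcal J}-Q_{\mathcal J}P_{\mathcal I}\|\le\theta$. Taking complements extends this to all $\mathcal I\subset\{0,\dots,M\}$. The average of $(2P_{\mathcal I}-I)Q_{\mathcal J}(2P_{\mathcal I}-I)$ over $\mathcal I$ is $\sum_kP_kQ_{\mathcal J}P_k$. With Step 2 we obtain, for $0\notin\mathcal J$,
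$$\|Q_{\mathcal J}-P_{\mathcal J}-P_0Q_{\mathcal J}P_0\|\lesssim\theta.$$
Since $Q_{\mathcal J}$ and $P_{\mathcal J}$ have equal rank, Weyl's inequality gives $\|P_0Q_{\mathcal J}P_0\|\lesssim\theta$. Hence $\|Q_{\mathcal J}-P_{\mathcal J}\|\lesssim\theta$ for all $\mathcal J$.

The matrix $B=\sum_kQ_kP_k$ is the average of $(2Q_{\mathcal J}-I)(2P_{\mathcal J}-I)$, so $\|B-I\|\lesssim\theta$. Also $BP_k=Q_kB$. Take $U=B(B^\top B)^{-1/2}$. □

Without a Gaussian block, the second decomposition need not be irreducible.

**Corollary 3.1.** *Let $S$ consist of independent $\gamma$-irreducible blocks. Let $A$ be orthogonal, and divide $AS=(X_1,\dots,X_L)$ into blocks of any sizes. Then the mutual information satisfies*
$$\operatorname{MI}(X_1,\dots,X_L)\gtrsim\gamma^2\min\Big\{1,\ \inf_B\|A-B\|_{\rm op}^2\Big\},$$
*where $B$ ranges over the orthogonal matrices that send each source subspace into a single output block.*

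*Proof.* Let $\varepsilon^2$ be a positive upper bound for the mutual information. We may assume $\varepsilon\le c\gamma$. Apply Steps 1 and 2 to $S$, with $Q_j$ the output projections pulled back by $A$. Step 5, with $P_0=0$ and $P_{\pi^{-1}(\mathcal J)}$ in place of $P_{\mathcal J}$, yields $U$. Take $B=AU$. □

**Remark 3.1.** The order $\varepsilon/\gamma$ is optimal. Let $S_1,S_2$ be independent with density $(1+a\sin x)\varphi(x)$, where $\varphi$ is the standard normal density and $a$ is small. As $\sin x$ is not quadratic, (3) and (4) show that their distance from the Gaussians has order $a$. Differentiating the square root of the joint density shows that rotation by a small angle $\vartheta$ moves the law by $O(a\vartheta)$. So the original and the rotated axes satisfy the hypotheses with $\gamma\asymp a$ and $\varepsilon\asymp a\vartheta$.

### 3.2. From local to global estimates

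We shall estimate two quantities, each on its own class of configurations.

- **Class A.** The spectrum of $T$ has distance at least $\tau\in(0,\frac12]$ from $\{0,1\}$, and $\delta(X)$ is the distance from $X$ to the Gaussian laws.
- **Class B.** The spectrum of $T$ lies within $\eta^2<\frac12$ of $\{0,1\}$, and $\delta(X)=D(X;\Pi)$.

**Lemma 3.3.** *Suppose that $\delta\le C_0(\varepsilon+\delta^2)$ throughout one of these classes, with $C_0\ge1$. Then there is $a=a(C_0)\in(0,1]$ such that $\delta\lesssim_{C_0}\varepsilon$ for every configuration of the class in which all eigenvalues $z$ of $R$ satisfy $|\log|z||\le a$.*

*Proof.* The hypothesis gives
$$\delta\le1/(2C_0)\ \Longrightarrow\ \delta\le2C_0\varepsilon.\tag{8}$$
Put $\varepsilon_0=1/(16C_0^2)$. We show by induction on $\dim V$ that $\varepsilon\le\varepsilon_0$ implies $\delta\le2C_0\varepsilon$. This suffices, because $\delta\le\sqrt2$ always. The case $V=0$ is trivial.

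Choose a complex eigenvector $v$ with $Rv=zv$, and let $v'=(2P-I)v$. The real-linear map $(s,t)\mapsto\operatorname{Re}(sv+tv')$ from $\mathbb C^2$ to $V$ intertwines the involutions $(s,t)\mapsto(t,s)$ and $(s,t)\mapsto(t/z,zs)$ with $2P-I$ and $2Q-I$. Both involutions are orthogonal if $|z|=1$. So for small $a$, the image $N$ of a standard Gaussian on $\mathbb C^2$ has defect at most $\varepsilon_0$. Its support $W\neq0$ is invariant. In Class B, $W$ lies in $\operatorname{ran}\Pi$ or in $\ker\Pi$.

The vector $X_t=X+tN$ has defect at most $2\varepsilon_0$. By (8), $\delta(X_t)$ avoids the interval $(1/(4C_0),1/(2C_0)]$. It is continuous for $t>0$.

Let $X^\circ$ be the projection of $X$ along $W$ onto a complement, chosen $\Pi$-invariant in Class B. As $N$ is nondegenerate on $W$, we have $H(X_t,X^\circ+tN)\to0$ as $t\to\infty$. By the induction hypothesis for $V/W$,
$$\limsup_{t\to\infty}\delta(X_t)\le\delta(X\bmod W)\le1/(8C_0).$$
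Therefore $\delta(X_t)\le1/(4C_0)$ for all $t>0$.

By lower semicontinuity, the same bound holds at $t=0$. In Class A we use here that Gaussians giving mass bounded below to a fixed ball form a weakly relatively compact family. Now apply (8) to $X$ itself. □

The last application of (8) removes the error introduced by $N$. This is why nothing accumulates during the induction.

### 3.3. The Gaussian case

**Proposition 3.1.** *In Class A, $X$ is within $O_\tau(\varepsilon)$ of a Gaussian law.*

We first treat eigenvalues of $R$ away from the unit circle.

**Lemma 3.4.** *Let $0<a\le1$. The component of $X$ in the spectral subspace of $R$ for $|\log|z||>a$ is constant outside an event of probability $O(\varepsilon^2/a^2)$.*

*Proof.* Since $R^{-1}$ can be treated in the same way, it suffices to consider the component $\xi$ for $|z|>e^a$. Its subspace has a norm with $|Rv|\ge e^a|v|$. Let $m=\lceil2/a\rceil$, take independent copies $\xi_1,\xi_2,\xi_3$, and put
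$$\xi_\pm=\tfrac12(\xi_1+\xi_2)\pm\tfrac12R^m(\xi_1-\xi_2).$$
By Lemma 2.2, the triples $(\xi_+,\xi_-,\xi_3)$ and $(\xi_1,\xi_2,\xi_3)$ have distance $O(\varepsilon/a)$.

Let $p$ be the probability that the $\xi_i$ are not all equal. In a triangle, at least two sides have at least half the length of the longest. So with probability at least $2p/3$, we have $\xi_1\ne\xi_2$ and $|\xi_3-\frac12(\xi_1+\xi_2)|\le2|\xi_1-\xi_2|$. Since $e^{ma}>4$, the side $\xi_+\xi_-$ is then strictly the longest in the new triangle.

In the original triangle, a given side is strictly the longest with probability at most $p/3$. By (1), $\sqrt{2p/3}-\sqrt{p/3}\lesssim\varepsilon/a$. Finally, $\xi$ has an atom of mass at least $\mathbb P(\xi_1=\xi_2)\ge1-p$. □

**Lemma 3.5.** *In Class A, let $g$ be a centered Gaussian law with defect at most $\delta$, where $\delta$ is small in terms of $\tau$. Then the support of $g$ is invariant, and there is $\rho=\rho(\tau)<1$ such that:*

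*(i) The canonical correlations of $x_i$ and $x_j$ are at most $\rho$ for $i\in\{1,2\}$ and $j\in\{3,4\}$.*

*(ii) If the functions $\zeta_i(x_i)\in L^2(g)$ are orthogonal to the polynomials of degree at most two, then*
$$|\langle\zeta_1+\zeta_2,\zeta_3+\zeta_4\rangle_g|\le\rho\,(\|\zeta_1\|^2+\|\zeta_2\|^2)^{1/2}(\|\zeta_3\|^2+\|\zeta_4\|^2)^{1/2}.$$

*Proof.* Gaussians with different supports are mutually singular. So $g$, $g_1\otimes g_2$ and $g_3\otimes g_4$ have the same support $W$, which is therefore invariant.

Give $W^*$ the covariance inner product, and let $O_i$ be the orthogonal projection onto the linear functionals of $x_i$. By (3), $O_1O_2$ and $O_3O_4$ have Hilbert–Schmidt norm $O(\delta)$. Hence the transposes of $P,P',Q,Q'$ are within $O(\delta)$ of $O_1,\dots,O_4$ in that norm, and $T^\top$ is within $O(\delta)$ of the symmetric matrix $(O_1-O_3)^2$.

The strictly triangular part of the Schur form of $T^\top$ therefore has Hilbert–Schmidt norm $O(\delta)$, as in [16]. So $(O_1-O_3)^2$ is within $O(\delta)$ of a normal matrix whose eigenvalues are eigenvalues of $T$. Its spectrum thus lies in $[\tau/2,1-\tau/2]$. Consequently $W^*$ is an orthogonal sum of planes, on each of which $O_1$ and $O_3$ project onto lines. The angle between these lines has cosine $c_\alpha$ and sine $s_\alpha$, both at most $\rho_0=(1-\tau/2)^{1/2}$.

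Suppose first that $O_2=I-O_1$ and $O_4=I-O_3$. Then (i) holds with $\rho_0$. On the $k$-th Wiener chaos, the form in (ii) is given by the $2\times2$ block operator with entries $(O_iO_j)^{\otimes k}$. It decomposes into scalar $2\times2$ matrices, each of norm at most
$$c_{\alpha_1}\cdots c_{\alpha_k}+s_{\alpha_1}\cdots s_{\alpha_k}\le\rho_0^{k-2}\le\rho_0\qquad(k\ge3).$$
In general $O_2$ and $O_4$ differ from these complements by $O(\delta)$. This changes each block by $O(\delta)\,k(\rho_0+O(\delta))^{k-1}=O_\tau(\delta)$, uniformly in $k$. Take $\rho=(1+\rho_0)/2$. □

**Lemma 3.6.** *In Class A, $\delta\lesssim_\tau\varepsilon+\delta^2$.*

*Proof.* Constants in this proof may depend on $\tau$. We may assume that $\delta$ is small and $\varepsilon\le\delta$. Put $e=\varepsilon+\delta^2$. Let $\mu$ be the law of $X$, and let $g$ be a Gaussian within $2\delta$ of it, centered after a translation. Its defect is $O(\delta)$, so Lemma 3.5 applies. Let $W$ be its support.

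The Lebesgue decomposition gives
$$\sqrt{\mu_i}=(1+\xi_i)\sqrt{g_i}+\sqrt{\sigma_i},\qquad \sigma_i\perp g_i,\qquad\|\xi_i\|_{g_i}+\|\sqrt{\sigma_i}\|\lesssim\delta.$$
Therefore
$$\sqrt{\mu_1\otimes\mu_2}=(1+\xi_1+\xi_2)\sqrt{g_1\otimes g_2}+\sqrt{\sigma_1\otimes g_2}+\sqrt{g_1\otimes\sigma_2}+O(\delta^2).$$
The same holds for the indices $3,4$, and the two left-hand sides differ by at most $2\varepsilon$.

*The singular parts.* The measures $g$, $\sigma_1\otimes g_2$, $g_1\otimes\sigma_2$, $\sigma_3\otimes g_4$ and $g_3\otimes\sigma_4$ are pairwise singular. Up to symmetry, only the pair $\sigma_1\otimes g_2$, $\sigma_3\otimes g_4$ needs an argument. These measures live on $\operatorname{ran}P+W$ and $\operatorname{ran}Q+W$, which intersect in $W$ because $T$ is invertible on $V/W$. On $W$, the law of $x_3$ under the first measure is absolutely continuous with respect to $g_3$, since $Q$ maps $P'W$ onto $QW$. Under the second it is singular.

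It follows that $\|\sqrt{\sigma_i}\|\lesssim e$ and
$$\big\|(1+\xi_1+\xi_2)w-(1+\xi_3+\xi_4)w'\big\|_g\lesssim e,\tag{9}$$
where $w^2=d(g_1\otimes g_2)/dg$ and $w'^2=d(g_3\otimes g_4)/dg$.

*The regular parts.* Write $\xi_i=q_i+\zeta_i$, with $q_i$ the orthogonal projection onto the polynomials of degree at most two. Put $A^2=\|\zeta_1\|^2+\|\zeta_2\|^2$ and $B^2=\|\zeta_3\|^2+\|\zeta_4\|^2$. Testing (9) against $(\zeta_1+\zeta_2)w$, which has norm $A$, gives
$$A^2\le\int(\zeta_1+\zeta_2)(1+\xi_3+\xi_4)\,ww'\,dg+O(eA).$$
Here $ww'=\exp q$ for a polynomial $q$ of degree at most two and norm $O(\delta)$. By (4),
$$\int(\zeta_1+\zeta_2)\exp q\,dg=O(\delta^2A).$$
By (4), (5) and Hölder's inequality,
$$\int\zeta_i\xi_j(\exp q-1)\,dg=O(\delta^2A)\qquad(i\le2<j).$$
The remaining term is $\langle\zeta_1+\zeta_2,\zeta_3+\zeta_4\rangle_g\le\rho AB$. Thus $A\le\rho B+O(e)$, and by symmetry $B\le\rho A+O(e)$. Hence $A,B\lesssim e$.

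By (4), $\sqrt{\mu_i}=\exp(q_i)\sqrt{g_i}+O(e)$. After normalization, $\exp(2q_i)g_i$ is Gaussian. So $\mu_1\otimes\mu_2$, and with it $\mu$, is within $O(e)$ of a Gaussian. □

*Proof of Proposition 3.1.* Take $a$ from Lemmas 3.3 and 3.6. The component of $X$ for $|\log|z||\le a$ is within $O_\tau(\varepsilon)$ of a Gaussian. By Lemma 3.4, replacing the other component by a constant moves the law by $O_\tau(\varepsilon)$. □

### 3.4. Common refinements

Even if $P$ is very close to $Q$, the laws of $PX$ and $QX$ can in general be mutually singular. So Theorem 3.1(b) does not follow by perturbing the commuting case. We compare the two splittings at all scales at once.

**Lemma 3.7.** *Let $P-Q$ have spectral radius at most $\beta>0$. If $f=f(PX)$ and $h=h(Q'X)$ are bounded by $1$, then*
$$|\operatorname{Cov}(f,h)|\lesssim\beta\|f\|_2\|h\|_2+\varepsilon(\|f\|_2+\|h\|_2)+\varepsilon^2.$$

*Proof.* We may assume that $\beta$ is small.

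*Choice of norm.* The principal logarithm $\Omega=\log R$ anticommutes with $2P-I$ and has spectral radius less than $C_1\beta$, with $C_1$ absolute. Starting from a Euclidean norm $|\cdot|_0$ for which $P$ is orthogonal, put
$$|x|^2=\sum_{j\ge0}(C_1\beta)^{-2j}|\Omega^jx|_0^2.$$
Then $P$ is still orthogonal, $\|\Omega\|\le C_1\beta$, and $J=\exp(\Omega/2)$ satisfies $Q=J^{-1}PJ$. Define the quadratic forms
$$\Lambda^P_{s,t}(x)=e^s|Px|^2+e^t|P'x|^2,\qquad\Lambda^Q_{s,t}(x)=\Lambda^P_{s,t}(Jx).$$
There is $0<\kappa\lesssim\beta$ such that $e^{-\kappa}\Lambda^P_{s,t}\le\Lambda^Q_{s,t}\le e^\kappa\Lambda^P_{s,t}$ whenever $|s-t|\le1$. Hence
$$\Lambda^Q_{s,s}\le\Lambda^Q_{s+1-2\kappa,\,s}\le\Lambda^P_{s+1-\kappa,\,s+\kappa}\le\Lambda^P_{s+1-\kappa,\,s+1-\kappa}\le\Lambda^Q_{s+1,s+1}.\tag{10}$$
Fix an offset $s_0\in[0,1]$, and concatenate these chains over $s\in s_0+\mathbb Z$ to an increasing sequence of matrices $(\Lambda_j)_{j\in\mathbb Z}$. Let $\mathcal S_1$ consist of the first steps in (10), $\mathcal S_2$ of the third steps, and $\mathcal S_3$ of all others.

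*A filtration.* Observe $Y_j=\Lambda_jX+B_j$, where $(B_j)$ is a centered Gaussian process independent of $X$, with independent increments and $\operatorname{Cov}B_j=\Lambda_j$. Let $\mathcal F_j=\sigma(Y_i:i\le j)$. For any law $\nu$ of $X$, the martingale $E_\nu[f|\mathcal F_j]$ runs in $L^2$ from $E_\nu f$ to $f$. Let $[f]_{\nu,i}^2$ be the sum of its mean squared increments over $\mathcal S_i$. Since $Y_j$ is sufficient for $\mathcal F_j$, the second moment at time $j$ is an increasing function of $\Lambda_j$ alone.

Let $\mu$ be the law of $X$, $\nu=\mu_1\otimes\mu_2$ and $\nu'=\mu_3\otimes\mu_4$. Under $\nu$, the second moment for $f$ at $\Lambda^P_{s,t}$ depends only on $s$. It is an increasing function of $s$ with total increase at most $\|f\|_\nu^2$. Thus $[f]_{\nu,2}=0$. A step in $\mathcal S_3$ lies between two forms of type $\Lambda^P$ whose first indices differ by $2\kappa$. The same reasoning applies to $h$ under $\nu'$, using the second index of $\Lambda^Q$. Averaging over the offset,
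$$[f]_{\nu,2}=[h]_{\nu',1}=0,\qquad\int_0^1[f]_{\nu,3}^2\,ds_0\le4\kappa\|f\|_\nu^2,\qquad\int_0^1[h]_{\nu',3}^2\,ds_0\le4\kappa\|h\|_{\nu'}^2.\tag{11}$$

*Change of measure.* Let $\omega=(\nu+\nu')/2$ and $w=d\nu/d\omega$. Then $w\le2$ and $\|w-1\|_\omega\le2\varepsilon$. With $w_j=E_\omega[w|\mathcal F_j]$ and $m_j=E_\nu[f|\mathcal F_j]$, we have $E_\omega[fw|\mathcal F_j]=m_jw_j$. The increments of this martingale are
$$w_j(m_j-m_{j-1})+m_{j-1}(w_j-w_{j-1}).$$
As $w_j^2\le2w_j$ and $|m_j|\le1$, we get $[fw]_{\omega,i}\le\sqrt2[f]_{\nu,i}+2\varepsilon$, and so
$$[f]_{\omega,i}\le\sqrt2\,[f]_{\nu,i}+4\varepsilon.$$
The same holds for $h$ and $\nu'$. Insert these bounds and (11) into
$$|\operatorname{Cov}_\omega(f,h)|\le\sum_{i=1}^3[f]_{\omega,i}[h]_{\omega,i}$$
and average over $s_0$. This proves the claim for $\omega$. Since $H(\mu,\omega)\le\varepsilon$, (1) transfers it to $\mu$. □

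*Proof of Theorem 3.1(b).* We show that $\delta\lesssim e:=\varepsilon+\delta^2$ in Class B, with an absolute constant, once $\eta$ is small. The eigenvalues of $R$ are within $O(\eta)$ of $\pm1$, so after decreasing $\eta$ further, Lemma 3.3 completes the proof.

Put $Y=\Pi X$ and $Z=\Pi'X$. Let $\mu$ be the law of $X$ and $\nu$ the product of the laws of $Y$ and $Z$. Then $\delta=H(\mu,\nu)$, and $\nu$ has defect at most $2\varepsilon$. Define
$$\omega=\frac{\mu+\nu}2,\qquad f=\frac{d(\mu-\nu)}{d(\mu+\nu)},\qquad f_i=\frac{d(\mu_i-\nu_i)}{d(\mu_i+\nu_i)}.$$
These functions are bounded by $1$. In $L^2(\omega)$ we have $\|f_i\|\le\|f\|\asymp\delta$. Since $\mu_i=(1+f_i)\omega_i$ and $\nu_i=(1-f_i)\omega_i$,
$$\tfrac12(\mu_1\otimes\mu_2+\nu_1\otimes\nu_2)=(1+f_1f_2)\,\omega_1\otimes\omega_2,$$
$$\tfrac12(\mu_1\otimes\mu_2-\nu_1\otimes\nu_2)=(f_1+f_2)\,\omega_1\otimes\omega_2.$$
The first identity and its analogue for $Q$ show that $\omega$ has defect $O(e)$. Test the second against the bounded function $h=f-f_1-f_2$. By (1), this gives $\|h\|^2\lesssim e\|h\|+e^2$. Hence
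$$\|f-f_1-f_2\|+\|f-f_3-f_4\|\lesssim e.\tag{12}$$

As $Z$ has the same law under $\mu$ and $\nu$, we have $E_\omega[f_1|PZ]=0$. So $E[f_1|Z]=0$ under $\omega_1\otimes\omega_2$, and (2) gives $\|E_\omega[f_1|Z]\|\lesssim e$. The same holds for every $f_i$, and also with $Y$ in place of $Z$.

Given $Z$, the function $f_1$ depends only on $PY$, and $f_4$ only on $Q'Y$. On $\operatorname{ran}\Pi$, the spectral radius of $P-Q$ is at most $\eta$. Apply Lemma 3.7 to the conditional laws of $\omega$, and average using Lemma 2.1(iii). The result is
$$|\langle f_1,f_4\rangle|\lesssim\eta\delta^2+e\delta+e^2.$$
The pair $(P',Q')$ gives the same bound for $\langle f_2,f_3\rangle$. On $\ker\Pi$, the spectral radius of $P-Q'$ is at most $\eta$, so conditioning on $Y$ gives the bound for $\langle f_1,f_3\rangle$ and $\langle f_2,f_4\rangle$.

By (12), $\|f\|^2$ equals the sum of these four inner products up to $O(e\delta+e^2)$. Thus $\delta^2\lesssim\eta\delta^2+e\delta+e^2$, and $\delta\lesssim e$ for small $\eta$. □

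Several copies of $X$ allow us to separate other parts of the spectrum.

**Lemma 3.8.** *There is an absolute $\eta_1\in(0,\frac13)$ with the following property. Let $E$ and $F$ be the spectral subspaces of $K^2$ for the discs $|s|\le\frac23$ and $|s-1|\le\eta_1$. Then the components $(X_E,X_F)$ are within $O(\varepsilon)$ of the product of their laws.*

*Proof.* By Lemma 2.1(i), we may assume $V=E\oplus F$. Choose $m$ with $(2/3)^m\le\eta^2$, and then $\eta_1$ with $(1+\eta_1)^m-1\le\eta^2$.

Take $m+1$ independent copies of $X$, numbered from $0$. Let $A$ be the map of $V^{m+1}$ that applies $\widehat{R^2}$ successively to the pairs of copies $(0,1),\dots,(0,m)$. Let $\tilde P$ project onto copy $0$, and put $\tilde Q=A^{-1}\tilde PA$. By Lemma 2.2, this configuration has defect $O(\varepsilon)$. Each copy other than $0$ is used only once, so on $\operatorname{ran}\tilde P$,
$$\tilde P\tilde Q\tilde P=\Big(\frac{I+R^{-2}}2\Big)^m\Big(\frac{I+R^2}2\Big)^m=K^{2m}.$$
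Hence the spectrum of $(\tilde P-\tilde Q)^2$ is within $\eta^2$ of $\{0,1\}$. On copy $0$, its spectral projection near $0$ is the projection onto $F$ along $E$. Apply Theorem 3.1(b) and pass to copy $0$. □

### 3.5. Extraction of a Gaussian component

The spectrum of $T$ need not have any gap. We handle this by showing that the intermediate part of the spectrum is conditionally Gaussian with nearly constant covariance, so that it can be removed by regression.

**Lemma 3.9.** *In Class A, let $g_2$ be a Gaussian on $\operatorname{ran}P'$, and let $\Sigma,\tilde\Sigma$ be covariances on $\operatorname{ran}P$. If $N(0,\Sigma)\otimes g_2$ and $N(0,\tilde\Sigma)\otimes g_2$ have defect at most $e$, then $H(N(0,\Sigma),N(0,\tilde\Sigma))\lesssim_\tau e$.*

*Proof.* We may assume that $e$ is small and $g_2$ is centered. Both supports are invariant and have the same image under $P'$, so they coincide by (7). We restrict to this subspace.

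By (7), $x_3$ and $x_4$ are invertible linear images of vectors $u=x_1+Ax_2$ and $v=x_1+Bx_2$. Lemma 3.5(i) gives $\operatorname{Cov}(Ax_2)\le\rho^2(\Sigma+\operatorname{Cov}(Ax_2))$, and likewise for $B$. So under either law, the covariance matrices of $u$ and $v$ are at most $O_\tau(1)\,S$, where $S=\Sigma+\tilde\Sigma$.

By (3), $\|S^{-1/2}\operatorname{Cov}(u,v)S^{-1/2}\|_{\rm HS}\lesssim_\tau e$ under either law. The two cross-covariances differ by $\tilde\Sigma-\Sigma$. Therefore $\|S^{-1/2}(\tilde\Sigma-\Sigma)S^{-1/2}\|_{\rm HS}\lesssim_\tau e$, and (3) gives the claim. □

*Proof of Theorem 3.1(a).*

*Step 1: amplifying the angle.* Write $\lambda=(2-z-z^{-1})/4$, where $z=e^{a+i\phi}$ is an eigenvalue of $R$ with $a\ge0$. Put $d=\operatorname{dist}(\phi,\pi\mathbb Z)$ and $\beta=\min\{1,|\lambda(1-\lambda)|^{1/2}\}$. Since $16\lambda(1-\lambda)=-(z-z^{-1})^2$, we have $\beta\lesssim a+d$.

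Suppose $a\ge d/10$. By Lemma 3.4 with parameter $\min\{a,1\}/2$, some nonzero linear functional on $\operatorname{ran}P$ is constant outside an event of probability $O(\varepsilon^2/\beta^2)$. A constant is an independent Gaussian component, so $G(PX)\lesssim\varepsilon/\beta$.

Otherwise let $m=\lceil\pi/(4d)\rceil\lesssim1/\beta$. Then $md\in[\pi/4,3\pi/4]$, so
$$\big|\tfrac12(z^m+z^{-m})\big|^2=\sinh^2(ma)+\cos^2(m\phi)\le\tfrac23.$$
Replace $Q$ by $Q^{(m)}$. It now suffices to prove $G(PX)\lesssim\varepsilon$ when the space $E$ of Lemma 3.8 is nonzero.

*Step 2: conditional Gaussianity.* Replacing $X$ by $PX+P'\tilde X$, we may assume that $P$ splits $X$ exactly. This leaves the law of $PX$ unchanged and keeps the defect $O(\varepsilon)$.

Write $X=Z+Y$ with $Y=X_F$. The spectral complement of $F$, in which $Z$ lives, is of Class A with $\tau=\eta_1/8$, because $K^2-I=-4T(I-T)$. The law of $Z$ given $Y=y$ is a product $\kappa_1(y_1)\otimes\kappa_2(y_2)$, and $Y_1=PY$ and $Y_2=P'Y$ are independent.

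By Lemma 2.1(iii) and Proposition 3.1, there are measurably chosen Gaussians $g_i(y_i)=N(m_i(y_i),\Sigma_i(y_i))$ with
$$EH^2\big(\kappa_i(Y_i),g_i(Y_i)\big)\lesssim\varepsilon^2.$$
The defect $e(y_1,y_2)$ of $g_1(y_1)\otimes g_2(y_2)$ therefore satisfies $Ee(Y_1,Y_2)^2\lesssim\varepsilon^2$. Fix $y_2^*$ with $Ee(Y_1,y_2^*)^2\lesssim\varepsilon^2$, and then $y_1^*$ with $e(y_1^*,y_2^*)\lesssim\varepsilon$. Lemma 3.9 allows us to replace $\Sigma_1(Y_1)$ by $\Sigma=\Sigma_1(y_1^*)$. Thus $PX$ is within $O(\varepsilon)$ of
$$X^*=N+m_1(Y_1)+Y_1,$$
where $N$ is a centered Gaussian with covariance $\Sigma$, independent of $Y_1$.

*Step 3: regression.* Since $PE\ne0$, there is a nonzero functional $\ell$ on $\operatorname{ran}P$ that depends only on the component in $E$. By Lemma 3.8, $\ell(X^*)$ and $Y_1$ are independent up to $O(\varepsilon)$. The conditional laws of $\ell(X^*)$ are Gaussians with means $\ell(m_1(Y_1))$ and a common variance $s^2$. Hence, for some constant $b$,
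$$EH^2\big(N(\ell(m_1(Y_1)),s^2),\,N(b,s^2)\big)\lesssim\varepsilon^2.$$

Choose $u$ with $\ell(u)=1$ such that $N-\ell(N)u$ is independent of $\ell(N)$. If $s>0$, take $u=\Sigma\ell/s^2$. If $s=0$, any $u$ with $\ell(u)=1$ will do. Put
$$X^{**}=X^*+\big(b-\ell(m_1(Y_1))\big)u.$$
Conditioning on $Y_1$ and $N-\ell(N)u$ shows that $H(X^*,X^{**})\lesssim\varepsilon$. Finally, $\ell(X^{**})=\ell(N)+b$ is Gaussian and independent of $X^{**}-\ell(X^{**})u$. Hence $G(PX)\lesssim\varepsilon$. □

## 4. Discussion and Conclusion

Theorem 1.1 shows that the number and the dimensions of independent subspaces are meaningful for data that fit the model only approximately. The tolerance is set by the least irreducible source, however many other sources are present. For example, replacing a fraction $p$ of the observations by arbitrary outliers moves the law by at most $\sqrt{2p}$. So the structure remains determined up to $p$ of order $\gamma^2$, in every dimension.

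The theorem also reduces estimation of the structure to density estimation. Suppose that the true law has an exact decomposition with $\gamma$-irreducible non-Gaussian components, and that an estimate lies within $\varepsilon$ of it. If $\varepsilon/\gamma$ is below an absolute constant, any law of this kind within $\varepsilon$ of the estimate has the correct dimensions, and its subspaces have error $O(\varepsilon/\gamma)$ in the sense of Theorem 1.1.

The closest exact results are the uniqueness theorem of Gutch and Theis [12], the multivariate Darmois–Skitovich theorem of Ghurye and Olkin [11], and Courtade's description of laws that split along a family of orthogonal decompositions [5]. Proposition 3.1 is a stable form of the two-vector case of [11]. Stability of such characterizations of the normal law was studied in [10, 17], and quantitative identifiability of scalar sources in [18, 19].

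Dimension-free robustness was recently obtained for characterizations of pure Gaussian quantum states by symmetries of several copies [2, 13, 21]. Applied to square roots of densities, these results are close in spirit to Proposition 3.1, but they concern Gaussianity of the whole state. We know of no earlier dimension-free estimate for the extraction of a Gaussian component from a non-Gaussian vector, for common refinements, or for subspaces of unknown dimensions.

Several of our methods have predecessors. The passage from a local expansion to a global stability estimate goes back to Bianchi and Egnell [1], and a continuous flow is used for this purpose in [7]. The martingale of Gaussian observations in Lemma 3.7 is a form of Eldan's stochastic localization [8].

Three questions remain open here. We have not shown that matched components are within $O(\varepsilon)$ of affine images of each other in Hellinger distance. For oblique decompositions, our bound is componentwise, whereas for orthogonal ones it controls the whole matrix. Finally, Corollary 3.1 shows that every near-minimizer of the mutual information separates the sources, but it does not say how to find one efficiently.

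## Appendix A.

*Proof of Lemma 3.2.* Let $S=(S_1,\dots,S_M)$ be within a small $\delta>0$ of a law with an independent Gaussian component along $qx=\ell(x)u$. We must find $k$ with $G(S_k)\lesssim\delta$. Write $\ell=\sum_k\ell_k$, $u=(u_k)$ and $w_k=\ell_k(u_k)$, so that $\sum_kw_k=1$.

*Reductions.* If the Gaussian component is constant, then $\ell(S)$ has an atom of mass at least $1-\delta^2$. So does each independent summand $\ell_k(S_k)$, and any $k$ with $\ell_k\ne0$ will do. Otherwise we normalize the variance to $1$. By Lemma 3.1, we may assume $|w_k|\le\frac12$ for all $k$.

Consider two independent copies, with $\tilde u=(u,-u)/\sqrt2$ and $\tilde\ell(x,\tilde x)=(\ell(x)-\ell(\tilde x))/\sqrt2$. Define $\tilde u_k,\tilde\ell_k$ likewise. It suffices to find $k$ with $w_k\ne0$ and
$$D\big((S_k,\tilde S_k);q_k\big)\lesssim\delta,\qquad q_k=\tilde\ell_k(\cdot)\,\tilde u_k/w_k.\tag{13}$$
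Indeed, the projection $P$ onto the first copy has $\operatorname{tr}Pq_k=\frac12$, so Theorem 3.1(a) then gives $G(S_k)\lesssim\delta$.

To prove (13), we may assume that $S$ has a density. Adding standard Gaussian noise multiplied by $\sigma$ changes $\delta$ by $o(1)$ as $\sigma\to0$, with the same $u$ and $\ell$. Then (13) passes to the limit by lower semicontinuity.

*A multiplicative functional.* Let $\Psi$ be the square root of the density of $(S,\tilde S)$. Put $s=1/10$, $t=2\sqrt s\cos\phi$, $r=\sqrt s\sin\phi$, and
$$\chi(\phi)=\int e^{ir\tilde\ell(x)}\,\Psi(x+t\tilde u/2)\,\Psi(x-t\tilde u/2)\,dx.$$
Define $\Psi_k$ and $\chi_k$ likewise for $(S_k,\tilde S_k)$. Then $\chi=\prod_k\chi_k$. Also $0\le\chi_k\le1$, because the two copies contribute complex conjugate factors.

For $w_k\ne0$, use the coordinate $\xi=\tilde\ell_k/\sqrt{|w_k|}$ along $\tilde u_k$, and coordinates $y$ on $\ker\tilde\ell_k$. Expand $\Psi_k=\sum_nh_n(\xi)\Psi_{k,n}(y)$ in Hermite functions, with $h_0^2=\varphi$. Put $p_{k,n}=\|\Psi_{k,n}\|^2$, so that $\sum_np_{k,n}=1$. The classical formula for the Fourier–Wigner transforms of Hermite functions [9, §1.9] gives
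$$\frac1{2\pi}\int_0^{2\pi}\chi_k\,d\phi=e^{-|w_k|s/2}\sum_np_{k,n}L_n(|w_k|s),\tag{14}$$
where $L_n$ is the $n$-th Laguerre polynomial and $e^{-x/2}|L_n(x)|\le1$. The off-diagonal terms vanish on averaging. The same formula holds for $\chi$, with weight $1$ and coefficients $p_n$.

For the approximating law, $\chi\equiv e^{-s/2}$. Hence for $S$ we have $|\chi-e^{-s/2}|\lesssim\delta$ and $1-p_0\lesssim\delta^2$. By (14), the average of $\chi$ is at least $e^{-s/2}-O(\delta^2)$. Expanding the logarithm,
$$\frac1{2\pi}\int_0^{2\pi}\log\chi\,d\phi\ge-\frac s2-O(\delta^2).\tag{15}$$

We show below that
$$L_n(x)\le1-x/2\qquad(n\ge1,\ 0\le x\le1/10).\tag{16}$$
By Jensen's inequality, (14) and (16), the left-hand side of (15) is at most
$$-\frac s2\sum_{w_k\ne0}|w_k|\big(1+(1-p_{k,0})\big).$$
As $\sum_k|w_k|\ge1$, some $k$ with $w_k\neq0$ has $1-p_{k,0}\lesssim\delta^2$. Then $\Psi_k$ is within $O(\delta)$ of the product $h_0(\xi)\Psi_{k,0}(y)$, which gives (13).

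*Proof of (16).* For $x\le1/n$, the alternating series for $L_n$ gives
$$L_n(x)\le1-nx+(nx)^2/4\le1-3x/4.$$
For $1/n\le x\le1/10$ we use Sonin's argument [20, Ch. 7]. The function $v=e^{-x/2}L_n$ solves $xv''+v'+bv=0$, where $b=n+\frac12-\frac x4$. Therefore $F=v^2+xv'^2/b$ satisfies $F'=-v'^2(4b-x)/(4b^2)\le0$.

Here $n\ge10$, and the alternating series give $0\le v(1/n)\le\frac14$ and $|v'(1/n)|\le\frac7{12}n+\frac58\le0.65n$. Thus $F(1/n)<\frac12$, and $L_n(x)\le e^{1/20}/\sqrt2<1-x/2$. □
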